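# Making Online Sketching Hashing More Even: Sharp Bucket Loads for Log-Concave Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online sketching hashing learns $r$ hyperplanes from a covariance sketch, with the aim of producing $r$ balanced and uncorrelated bits. Its analysis stops at the sketching error. We ask how evenly the resulting code fills its buckets, and answer the question for log-concave data. First, we convert any spectral sketching guarantee into a bound on the heaviest bucket that is tight for every sketch. For an accurate sketch, the worst-case load is $e^{-\Theta(\sqrt r)}$, although the code has Shannon entropy $\Theta(r)$. Second, we show that whitening and randomly mixing the same directions lowers the load to $e^{-\Omega(r^{3/4})}$. Third, we construct a convex body on which no hyperplane code does better. A worst-case load of $e^{-\Omega(r)}$ is attainable exactly when the sketch supplies $\Omega(r^2)$ directions. As a consequence, we determine for all $r$ and $k$, up to constants in the exponent, how evenly $r$ hyperplanes can cut an arbitrary convex body in $\mathbb R^k$.

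**Table 1. Key notations.**

| Notation | Description |
|---|---|
| $\lvert u\rvert$, $\lVert u\rVert_1$, $\lVert M\rVert_2$ | Euclidean, $\ell_1$ and spectral norms |
| $B\in\mathbb R^{\ell\times d}$, $\mu$, $\Delta$ | The sketch, the estimated mean and a bound on the sketching error |
| $\lambda_j$, $v_j$, $V_k$ | Decreasing eigenvalues of $B^TB$, orthonormal eigenvectors, and $[v_1,\dots,v_k]$ |
| $L_h(M)$ | The total mass of the $\lfloor M\rfloor$ heaviest buckets of $h$ |
| $c$, $C$ | Positive universal constants that may change between lines |

## 1 Introduction

Hashing speeds up nearest neighbor search by comparing a query only with the points that share its binary code. Data-dependent methods learn this code from the data. Online Sketching Hashing (OSH) [2] does so in one pass: it maintains a frequent directions sketch [3] and takes the signs of the top $r$ sketched principal components. Chen, Yang, Zhao, King and Lyu [1] accelerate it with FROSH and its distributed version DFROSH, and bound their covariance error.

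Three gaps separate such a bound from the quality of the code. First, the original objective asks for uncorrelated bits, while its relaxation delivers only uncorrelated projections. Second, even uncorrelated bits can concentrate on few codewords, and the cost of a lookup depends on the bucket sizes. Third, the sketched directions can be far from the true principal directions when there is no eigengap.

We therefore ask: *given the sketching guarantee, how heavy can a bucket be, and how much better can one do with the same sketch?* Some assumption on the data is necessary. Any $r$ hyperplanes cut the moment curve in $\mathbb R^d$ into at most $rd+1$ arcs, so a continuous distribution on it has a bucket of mass at least $1/(rd+1)$ [13]. We assume log-concavity, which covers Gaussian and exponential laws and the uniform law on every convex body.

The contributions are as follows.

- First, we identify a quantity $\rho$, computable from the sketch and its error bound, such that the worst-case load of the FROSH code is $e^{-\Theta(\sqrt\rho)}$. No eigengap is needed.
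- Second, we show that a change to the last step of FROSH improves the exponent to order at least $\rho^{3/4}$, with the same asymptotic time and space.
- Third, we prove a matching lower bound for accurate sketches. It holds for arbitrary hyperplanes, even those chosen with full knowledge of the distribution.
- Fourth, we deduce the sharp exponent in an approximate form of Grünbaum's hyperplane partition problem for convex bodies.

Section 2 defines the problem and reviews related work. Section 3 presents the algorithm and the theorems. Section 4 proves them, and Section 5 concludes.

## 2 Problem Definition and Related Work

### 2.1 Notations and Problem Definition

Points are column vectors, and $\operatorname{sgn}(0)=1$. A random vector is *log-concave* if it has a log-concave density on the affine hull of its support. Affine images and independent sums preserve this property. The vector is *isotropic* if it has mean zero and identity covariance.

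A *hyperplane code* is a map $h(x)=\operatorname{sgn}(W^Tx-b)\in\{\pm1\}^r$. For a random point $x$ and $M\ge1$, define
$$L_h(M)=\max_{T\subseteq\{\pm1\}^r,\ |T|\le M}\mathbb P\big(h(x)\in T\big).$$
We call $L_h(1)$ the *load*. Its ideal value $2^{-r}$ is attained by exact PCA on nondegenerate Gaussian data. Two independent points collide with probability between $L_h(1)^2$ and $L_h(1)$, so the load also governs the average cost of a lookup.

### 2.2 Online Sketching Hashing

Given $A\in\mathbb R^{n\times d}$, OSH, FROSH and DFROSH compute the mean $\mu$ of the rows and a sketch $B$. Write $A-\mu$ for the centered data. After dividing $B$ by $\sqrt n$, their guarantees take the form
$$\big\|\tfrac1n(A-\mu)^T(A-\mu)-B^TB\big\|_2\le\Delta. \tag{1}$$
We use nothing else about these algorithms. The *FROSH code* is
$$h(x)=\operatorname{sgn}\big(V_r^T(x-\mu)\big). \tag{2}$$
It arises from the requirement of balanced, uncorrelated bits [4] through the signed magnitude relaxation [5].

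### 2.3 Code Utilization and Hyperplane Partitions

Carreira-Perpiñán and Raziperchikolaei [6] measure the effective number of bits of a code by its empirical entropy. Rotations after PCA are studied in [7], [8]. Random hyperplane codes are due to Charikar [9], and Plan and Vershynin [10] bound the diameters of their cells. The central limit theorem for convex sets [11] makes codes from random orthogonal directions nearly uniform when $r$ is a small power of the dimension.

Grünbaum [12] asked whether $k$ hyperplanes can split every mass in $\mathbb R^k$ into $2^k$ equal parts. Avis [13] refuted this for $k\ge5$, and Soberón [14] for $k=4$. These counterexamples do not determine how large the largest part of a high-dimensional convex body must be. To our knowledge, neither that quantity nor the load of (2) on log-concave data has been determined before.

## 3 Our Proposal

### 3.1 Motivation and Algorithm

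A log-concave distribution can have an exponential tail along a direction that is spread over all $r$ principal axes. Moving $\sqrt r$ standard deviations along it costs probability $e^{-O(\sqrt r)}$, and can move every coordinate past its threshold. Random hyperplanes force a longer move. After a move of length $t$, about $r^{3/2}/t$ bits remain undecided, and the two costs balance at $t=r^{3/4}$. This suggests the following final step.

**Algorithm 1. Mixed sketching hashing**

*Input:* $B$, $\mu$, an error bound $\Delta>0$, the code length $r$, and $k\le\min(\ell,d)$.

1. Compute $\lambda_1,\dots,\lambda_k$ and $V_k$ from the SVD of $B$.
2. Set $D=2\operatorname{diag}(\lambda_1+\Delta,\dots,\lambda_k+\Delta)$.
3. Draw $G\in\mathbb R^{k\times r}$ with independent standard Gaussian entries.
4. Return $W=V_kD^{-1/2}G$ and $h(x)=\operatorname{sgn}(W^T(x-\mu))$.

**Remark 1.**

- Whitening and random hyperplanes are standard operations. What is new is the analysis of their load and the proof of optimality.
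- For $r\le\ell$, Algorithm 1 takes $O(d\ell^2)$ time and $O(d\ell)$ space, as does the step it replaces. Hashing a point still takes $O(dr)$ time.

### 3.2 Analysis

**Definition 1.** Let $x$ have covariance $\Sigma$ and let $\Delta>0$. The pair $(B,\mu)$ is a *$\Delta$-sketch* of $x$ if, for some symmetric $\Sigma'$,
$$\tfrac12\Sigma\preceq\Sigma'\preceq2\Sigma,\qquad \|\Sigma'-B^TB\|_2\le\Delta,\qquad(\mu-\mathbb Ex)(\mu-\mathbb Ex)^T\preceq\Sigma.$$
The *resolved dimension* of its top $k$ directions is
$$\rho_k=\sum_{j=1}^k\frac{(\lambda_j-\Delta)_+}{\lambda_j+\Delta}.$$
The sketch is *accurate at rank $k$* if $\lambda_k\ge2\Delta$. In that case $k/3\le\rho_k\le k$.

**Lemma 1 (Sampling).** *Let the rows of $A$ be $n\ge Cd$ independent copies of a vector $x$ with a log-concave density on $\mathbb R^d$. With probability at least $1-Ce^{-c\sqrt d}$, every $B$ satisfying (1) gives a $\Delta$-sketch $(B,\mu)$ of $x$.*

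From now on the sketch is fixed and $x$ is a fresh point.

**Theorem 1 (FROSH code).** *Let $h$ be the code (2) and let $\rho=\rho_r$.*

*(a) If $(B,\mu)$ is a $\Delta$-sketch of a log-concave $x$, then*
$$L_h(e^{c\rho})\le Ce^{-c\sqrt\rho},$$
*and $h(x)$ has Shannon entropy at least $c\rho-C$.*

*(b) For every $B$, $\mu$ and $\Delta$, there is a log-concave $x$, symmetric about $\mu$, with $\|\operatorname{Cov}(x)-B^TB\|_2\le\Delta$ and $L_h(1)\ge\frac14e^{-11\sqrt\rho}$.*

The next results use two functions:
$$S_\rho(t)=\rho\ln\Big(1+\frac r{t\sqrt\rho}\Big),\qquad
\Psi(r,\rho)=\begin{cases}r,& r\le\rho^{1/2},\\ r^{1/2}\rho^{1/4},&\rho^{1/2}\le r\le\rho^{3/2},\\ \rho\ln(er/\rho^{3/2}),& r\ge\rho^{3/2}.\end{cases}$$
Changing $\rho$ by a constant factor changes each by at most a constant factor.

**Theorem 2 (Mixed code).** *Let $(B,\mu)$ be a $\Delta$-sketch of a log-concave $x$. Let $h$ be returned by Algorithm 1, and suppose $\rho=\rho_k\ge C$.*

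*(a) For every $t\ge\sqrt\rho$,*
$$\mathbb E_G\,L_h\big(e^{cS_\rho(t)}\big)\le e^{-t}+Ce^{-cS_\rho(t)}.$$
*In particular, $\mathbb E_G\,L_h(1)\le Ce^{-c\Psi(r,\rho)}$.*

*(b) If $r\le c\sqrt\rho$, the collision probability of two independent points, averaged over $G$, is at most $(1+Cr/\sqrt\rho)\,2^{-r}$.*

**Theorem 3 (All hyperplane codes).** *For every $k$ there is a centrally symmetric convex body $K\subset\mathbb R^k$ with the following property. For $x$ uniform on $K$, every hyperplane code $h$ of any length $r$, and every $0<t\le k$,*
$$L_h\big(e^{CS_k(t)}\big)\ge\tfrac12e^{-t}.$$
*In particular, $L_h(1)\ge e^{-C\Psi(r,k)}$.*

**Corollary 1 (Approximate equipartition).** *Let $\Pi(r,k)$ be the infimum of all $p$ such that every convex body in $\mathbb R^k$ can be cut by $r$ hyperplanes into cells of relative volume at most $p$. For all $r,k\ge1$,*
$$c\,\Psi(r,k)\le\ln\frac1{\Pi(r,k)}\le C\,\Psi(r,k).$$
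*In Grünbaum's case $r=k$, this gives $\Pi(k,k)=e^{-\Theta(k^{3/4})}$.*

**Remark 2.**

- Theorem 3 passes to affine images. For any $B$ of rank $k$, one such image has mean $\mu$ and covariance exactly $B^TB$. If the sketch is accurate at rank $k$, Algorithm 1 is therefore worst-case optimal up to constants in the exponent.
- The lower bound covers learned rotations, learned thresholds, and exact solutions of the unrelaxed objective in [1].
- Table 2 gives the consequences for accurate sketches. Load $1/N$ means that a database of $N$ fresh points has at most one point per bucket in expectation.
- Since $\Psi(r,k)\le2r^{1/2}k^{1/4}$, load $1/N$ with $O(\log N)$ bits requires $k=\Omega(\log^2N)$ directions. The choice $\ell=2r$ used in the experiments of [1] falls short of this.

**Table 2. Worst case over log-concave data, for large $r$ and $N$.**

| Code | Directions used | $\ln(1/\text{load})$ | Bits for load $1/N$ |
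|---|---|---|---|
| FROSH | $r$ | $\Theta(r^{1/2})$ | $\Theta(\log^2N)$ |
| Algorithm 1 (optimal) | $\Theta(r)$ | $\Theta(r^{3/4})$ | $\Theta(\log^{4/3}N)$ |
| Algorithm 1 (optimal) | $\Omega(r^2)$ | $\Theta(r)$ | $\Theta(\log N)$ |

## 4 Theoretical Proof

### 4.1 Preliminaries

We use the following known results. In (F2), (F3) and (F5), $z$ is isotropic and log-concave in $\mathbb R^m$.

**(F1) Slicing** (Klartag and Lehec [15], with [25]). A log-concave density on $\mathbb R^m$ with identity covariance is at most $C_1^m$, where $C_1$ is universal.

**(F2) Guan's bound** [16]. Let $g$ be an independent standard Gaussian vector, let $s>0$, and put $a_s=\mathbb E[z\mid sz+\sqrt s\,g]$. Then $\mathbb E|a_s|^2\le Csm$. This is the integrated form of [15, Lemma 2.3], by Eqs. (9) and (10) there.

**(F3) Concentration** (Lee and Vempala [17, Theorem 9]). If $\varphi$ is $L$-Lipschitz and $t>0$, then
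$$\mathbb P\big(|\varphi(z)-\mathbb E\varphi(z)|\ge CLt\big)\le e^{-t^2/(t+\sqrt m)}.$$

**(F4) Paouris' inequality** [18]. If $y$ is log-concave, $\operatorname{Cov}(y)\preceq I$ and $t\ge1$, then
$$\mathbb P\Big(|y-\mathbb Ey|\ge C\big(\sqrt{\operatorname{Tr}\operatorname{Cov}(y)}+t\big)\Big)\le e^{-t}.$$

**(F5) Sample covariance** [20]. For $n\ge Cm$ independent copies of $z$, we have $\|\frac1n\sum_iz_iz_i^T-I\|_2\le\frac14$ with probability at least $1-Ce^{-c\sqrt m}$.

**(F6) Coordinate selection** (Youssef [19, Theorem 1.1], with $\varepsilon=1/2$). A vector with covariance $\Sigma\ne0$ has at least $\lfloor\operatorname{Tr}\Sigma/(4\|\Sigma\|_2)\rfloor$ nonconstant coordinates whose correlation matrix has its spectrum in $[1/9,9]$.

**(F7) Kashin's theorem** [21]. There is a universal $\gamma>0$ such that, for every $k$, some $F\in\mathbb R^{k\times2k}$ with orthonormal rows satisfies $\|F^Tu\|_1\ge2\gamma\sqrt{2k}\,|u|$ for all $u$.

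**(F8) Ball's theorem** [22]. If $f$ is an even log-concave density on $\mathbb R^k$, then $\{w:k\int_0^\infty s^{k-1}f(sw)\,ds\ge f(0)\}$ is a symmetric convex body.

We also record what a $\Delta$-sketch implies. Let $y=D^{-1/2}V_k^T(x-\mu)$, with $D$ as in Algorithm 1. Definition 1 gives $V_k^T\Sigma V_k\preceq2V_k^T\Sigma'V_k\preceq D$ and $v_j^T\Sigma v_j\ge\frac12(\lambda_j-\Delta)_+$. Hence
$$\operatorname{Cov}(y)\preceq I,\qquad\tau:=\operatorname{Tr}\operatorname{Cov}(y)\ge\rho_k/4,\qquad(\mathbb Ey)(\mathbb Ey)^T\preceq\operatorname{Cov}(y). \tag{3}$$

### 4.2 Proof of Lemma 1

Take $\Sigma'$ to be the centered sample covariance. The first and third conditions of Definition 1 are affinely invariant, so we may check them for isotropic $x$. Then $\sqrt n\,\mu$ is isotropic and log-concave. By (F4), $|\mu|^2\le Cd/n\le1/4$ with probability at least $1-e^{-\sqrt d}$. Together with (F5), this gives $\frac12I\preceq\Sigma'\preceq\frac54I$. The second condition is (1). ∎

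### 4.3 Proof of Theorem 1

We first show that a list of $e^{o(m)}$ directions captures only a vanishing part of an isotropic log-concave vector. Bounding such maxima through stochastic localization goes back to Eldan and Lehec [23].

**Lemma 2.** *Let $z\in\mathbb R^m$ be isotropic and log-concave, and let $M>1$. If $U$ is a nonempty set of at most $M$ vectors in the unit ball, then*
$$\mathbb E\max_{u\in U}\langle u,z\rangle\le C(m\ln M)^{1/4}.$$

*Proof.* Given $sz+\sqrt s\,g$, the density of $z$ is a log-concave function times $e^{-s|z|^2/2}$. By the Brascamp–Lieb inequality, this law and all its exponential tilts have covariance at most $I/s$. Thus each $\langle u,z-a_s\rangle$ is conditionally centered and subgaussian with variance parameter $1/s$. The subgaussian maximal inequality and (F2) give
$$\mathbb E\max_{u\in U}\langle u,z\rangle\le\mathbb E|a_s|+\sqrt{2\ln M/s}\le\sqrt{Csm}+\sqrt{2\ln M/s}.$$
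Choose $s=\sqrt{(\ln M)/m}$. ∎

**Part (a).** By enlarging $C$, we may assume that $\rho$ exceeds any fixed constant. Take $k=r$ in (3), so that $h(x)=\operatorname{sgn}(y)$.

By (F6), there are $m\ge\rho/32$ coordinates of $y$ whose correlation matrix $\Gamma$ lies between $I/9$ and $9I$. Divide each by its standard deviation. The resulting vector has the same signs and can be written as
$$w=\Gamma^{1/2}z+b,$$
with $z$ isotropic and log-concave. By (3), $bb^T\preceq\Gamma$, so $|b|\le3$.

Fix a nonempty set of at most $e^{c\rho}$ codewords, and let $T\subseteq\{\pm1\}^m$ be its restriction to the selected coordinates. Define
$$\varphi(z)=\|w\|_1-\max_{\sigma\in T}\langle\sigma,w\rangle.$$
This function is $6\sqrt m$-Lipschitz, and it vanishes whenever $\operatorname{sgn}(w)\in T$.

Each $w_j$ has density at most $C_1$, so $\mathbb E\|w\|_1\ge m/(4C_1)$. Since $|\Gamma^{1/2}\sigma|\le3\sqrt m$, Lemma 2 gives
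$$\mathbb E\max_{\sigma\in T}\langle\sigma,w\rangle\le3\sqrt m+3C\sqrt m\,(c\rho m)^{1/4}\le\frac m{8C_1}$$
for small $c$ and large $m$. Hence $\mathbb E\varphi\ge m/(8C_1)$. Applying (F3) with $t$ a small multiple of $\sqrt m$ yields $\mathbb P(\varphi=0)\le e^{-c\sqrt m}$. This proves the bound on $L_h$.

At most $e^{c\rho}$ buckets have mass at least $e^{-c\rho}$, and together they hold at most $Ce^{-c\sqrt\rho}$. The entropy is therefore at least $c\rho(1-Ce^{-c\sqrt\rho})\ge c\rho-C'$.

**Part (b).** For $j\le r$, put $q_j=\sqrt{(\lambda_j-\Delta)_+/(\lambda_j+\Delta)}$, so that $\sum_jq_j^2=\rho$. It suffices to construct a symmetric log-concave $y\in\mathbb R^r$ with
$$\operatorname{diag}(q_j^2)\preceq\operatorname{Cov}(y)\preceq I,\qquad\mathbb P(y_j\ge0\text{ for all }j)\ge\tfrac14e^{-11\sqrt\rho}. \tag{4}$$
Indeed, with independent standard Gaussians $g_j$, we can then take
$$x=\mu+\sum_{j\le r}\sqrt{\lambda_j+\Delta}\;y_jv_j+\sum_{j>r}\sqrt{\lambda_j}\;g_jv_j.$$

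If $\rho=0$, take $y=0$. Otherwise let $J=\{j:q_j^2>1/2\}$, so that $|J|\le2\rho$. Let the $u_j$ be uniform on $[-\sqrt3,\sqrt3]$, and let $\xi,\xi'$ be centered Laplace variables of variance one, all independent. Write $\bar u$ for the average of $u_j$ over $J$, and set
$$y_j=q_j\Big(u_j-\bar u+\frac{\xi}{\sqrt{|J|}}\Big)\quad(j\in J),\qquad y_j=q_j\Big(u_j+\frac{\xi'}{\sqrt{2\rho}}\Big)\quad(j\notin J).$$
The two blocks are independent. The first has covariance $\operatorname{diag}(q_j^2)$. The covariance of the second is $\operatorname{diag}(q_j^2)\preceq I/2$ plus a positive semidefinite matrix of norm at most $1/2$. This proves the first part of (4).

All coordinates are nonnegative when $\xi\ge2\sqrt{6\rho}$ and $\xi'\ge\sqrt{6\rho}$. That event has probability $\frac14e^{-6\sqrt{3\rho}}$, which proves the second part. ∎

The same example shows that exact PCA does not help. Take $J=\{1,\dots,r\}$ and scale the bracketed variables by $\sqrt{\lambda_j}$. The covariance of $x$ is then exactly $B^TB$, and the load is at least $\frac12e^{-5\sqrt r}$.

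### 4.4 Proof of Theorem 2

Let $y$ and $\tau$ be as in (3), so that $h(x)=\operatorname{sgn}(G^Ty)$. We may assume $\rho\ge16$, and hence $\tau\ge4$. We need an anisotropic form of a standard consequence of slicing (see [24]).

**Lemma 3.** *There is a universal $c_0>0$ such that, for every unit vector $u$ and every $0<\varepsilon\le1$,*
$$\mathbb P\big(|y-\langle u,y\rangle u|\le c_0\varepsilon\sqrt\tau\big)\le\varepsilon^{\rho/8}.$$

*Proof.* Let $w=y-\langle u,y\rangle u$ and $m=\lfloor\tau-1\rfloor\ge\tau/2\ge\rho/8$. The nonzero eigenvalues $\alpha_j$ of $\operatorname{Cov}(w)$ are at most one, and their sum is at least $m$. In an eigenbasis, $|w|^2\ge\sum_j\alpha_jz_j^2$, where $z$ is log-concave with identity covariance.

Decrease the $\alpha_j$ until they sum to $m$. The vector $(\alpha_j)$ is then a convex combination of indicator vectors of $m$-element sets $J$. By convexity and (F1), for $\eta>0$,
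$$\mathbb Ee^{-|w|^2/\eta^2}\le\max_{|J|=m}\mathbb Ee^{-|z_J|^2/\eta^2}\le(C_1\sqrt\pi\,\eta)^m.$$
Markov's inequality gives $\mathbb P(|w|\le\eta\sqrt m)\le(eC_1\sqrt\pi\,\eta)^m$. Take $\eta=\varepsilon/(eC_1\sqrt\pi)$. ∎

Let $y'$ be an independent copy of $y$, and let $\theta$ be the angle between them. Both vectors are nonzero almost surely. Given the pair, their codes agree with probability $(1-\theta/\pi)^r$ [9].

**Part (a).** By (3) and (F4), $R=C(\sqrt\tau+t)$ satisfies $\mathbb P(|y|>R)\le e^{-t}$. Define
$$p_\sigma=\mathbb P\big(h(x)=\sigma,\ |y|\le R\ \big|\ G\big).$$
Then
$$\mathbb E_G\sum_\sigma p_\sigma^2\le\mathbb E\big[\mathbf 1_{\{|y|\le R\}}\,e^{-r\theta/\pi}\big].$$

Condition on $y'$ and put $u=y'/|y'|$. When $|y|\le R$, we have $|y-\langle u,y\rangle u|\le R\theta$. Also $R/\sqrt\tau\le Ct/\sqrt\rho$, because $t\ge\sqrt\rho$ and $\tau\ge\rho/4$. By Lemma 3, outside an event of probability $\varepsilon^{\rho/8}$, the condition $|y|\le R$ therefore implies $\theta\ge c\varepsilon\sqrt\rho/t$. With $\kappa=r/(t\sqrt\rho)$, we obtain
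$$\mathbb E_G\sum_\sigma p_\sigma^2\le\varepsilon^{\rho/8}+e^{-c\varepsilon\kappa\rho}.$$

Choose $\varepsilon=(1+\kappa)^{-1/2}$. Since $\kappa/\sqrt{1+\kappa}\ge\ln(1+\kappa)$, the right side is at most $2e^{-3c'S_\rho(t)}$ for a universal $c'>0$. By Cauchy–Schwarz,
$$L_h(M)\le e^{-t}+\Big(M\sum_\sigma p_\sigma^2\Big)^{1/2}.$$
Taking $M=e^{c'S_\rho(t)}$ and applying Jensen's inequality proves the first claim.

For the second claim, take $t=\max(\sqrt\rho,\Psi)$, where $\Psi=\Psi(r,\rho)$. It suffices to check that $S_\rho(t)\ge\Psi/4$.

- If $r\le\rho^{3/2}$, then $\kappa=\Psi/\rho\le1$, so $S_\rho(t)\ge\Psi\ln2$.
- If $q=r/\rho^{3/2}\ge1$, then $\kappa=q/\ln(eq)\ge\sqrt q/2$. Hence $(1+\kappa)^4\ge16\kappa^2\ge eq$.

**Part (b).** We have $1-\theta/\pi=\frac12\big(1+\frac2\pi\arcsin\cos\theta\big)\le\frac12e^{|\cos\theta|}$.

Let $0\le a\le1$. If $|\cos\theta|>a$, then either $|y|\le c_0\sqrt\tau/e$ or $|\langle u,y\rangle|\ge ac_0\sqrt\tau/e$. Lemma 3, and (F4) in dimension one with $|\mathbb Ey|\le1$, give
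$$\mathbb P(|\cos\theta|>a)\le e^{-\rho/8}+Ce^{-ca\sqrt\rho}\le C'e^{-c'a\sqrt\rho}.$$
For $r\le c'\sqrt\rho/2$, it follows that
$$\mathbb Ee^{r|\cos\theta|}=1+\int_0^1re^{ra}\,\mathbb P(|\cos\theta|>a)\,da\le1+\frac{Cr}{\sqrt\rho}.\qquad∎$$

### 4.5 Proof of Theorem 3

We construct a body that has bounded variance in every direction but contains $2k$ segments of length of order $k$. A slightly shrunken copy can then move a long way inside the body. A suitable random move takes the bulk of the copy away from most of the hyperplanes, whatever they are.

Let $F$ be as in (F7).

**Lemma 4 (The body).** *There is a symmetric convex body $K\subset\mathbb R^k$ such that:*

*(i) $Fz\in K$ whenever $\|z\|_1\le k/e$;*

*(ii) $\mathbb E\langle u,x\rangle^2\le2$ for $x$ uniform on $K$ and every unit vector $u$.*

*Proof.* Let $\xi\in\mathbb R^{2k}$ have density $4^{-k}e^{-\|\xi\|_1}$, and let $f$ be the density of $F\xi$. It is even and log-concave, so $f\le f(0)$. Let $K$ be the body given by (F8).

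The value $f(Fz)$ is the integral of the density of $\xi$ over $z+\ker F$. The triangle inequality thus gives $f(Fz)\ge e^{-\|z\|_1}f(0)$. For $z\neq0$,
$$k\int_0^\infty s^{k-1}f(sFz)\,ds\ge\frac{k!}{\|z\|_1^k}f(0).$$
Since $k!\ge(k/e)^k$, this proves (i).

For a unit vector $v$, let $R_v$ be the radius of $K$ in direction $v$, and put $\psi_v(s)=f(sv)-f(0)\mathbf 1_{\{s\le R_v\}}$. The definition of $K$ says that $\int_0^\infty\psi_v(s)s^{k-1}ds=0$. In particular, $f(0)\mathbf 1_K$ is the uniform probability density on $K$.

The function $\psi_v$ is nonpositive on $[0,R_v]$ and nonnegative beyond it. Hence
$$\int_0^\infty\psi_v(s)s^{k+1}\,ds=\int_0^\infty(s^2-R_v^2)\psi_v(s)s^{k-1}\,ds\ge0.$$
Multiply by $\langle u,v\rangle^2$ and integrate over the sphere. This gives $\mathbb E\langle u,x\rangle^2\le\mathbb E\langle u,F\xi\rangle^2=2$. ∎

**Lemma 5 (The move).** *For every $t>0$ there is a random $z\in\mathbb R^{2k}$ with $\mathbb E\|z\|_1\le t/(4e)$ such that, for every unit vector $u$, the variable $\langle u,Fz\rangle$ has density at most $C\sqrt k/t$.*

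*Proof.* Put $\alpha=1/(2k\gamma^2)$ and $\eta=\gamma^2t/(8e)$. Let $z_j=\eta(\zeta_j-\zeta_j')$, where all $\zeta_j,\zeta_j'$ are independent gamma variables of shape $\alpha$ and scale one. Then $\mathbb E\|z\|_1\le4k\eta\alpha=t/(4e)$.

The vector $v=F^Tu$ has unit length. Suppose that exactly $m$ of its coordinates have magnitude at least $\gamma/\sqrt{2k}$. Then
$$2\gamma\sqrt{2k}\le\|v\|_1\le\gamma\sqrt{2k}+\sqrt m,$$
so $m\ge1/\alpha$. The characteristic function of $\langle v,z\rangle$ therefore satisfies
$$\prod_{j=1}^{2k}(1+\eta^2v_j^2\omega^2)^{-\alpha}\le\Big(1+\frac{\eta^2\gamma^2\omega^2}{2k}\Big)^{-1}.$$
By Fourier inversion, the density is at most $\sqrt{2k}/(2\eta\gamma)$. ∎

**Proof of the theorem.** Constant bits can be discarded, so write the bits as $\operatorname{sgn}(\langle u_i,\cdot\rangle-b_i)$ with $|u_i|=1$. Put
$$\delta=\frac t{2k}\le\frac12,\qquad\kappa=\frac r{t\sqrt k},\qquad\Lambda=(1+\kappa)^2.$$
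For $z\in\mathbb R^{2k}$, the point $x_z=(1-\delta)x+Fz$ is uniform on $K_z=(1-\delta)K+Fz$. Let $H(z)$ be the Shannon entropy of $h(x_z)$ in nats.

*Step 1: the entropy for a fixed move.* Let $s_i=\langle u_i,Fz\rangle-b_i$. Call bit $i$ *near* if $|s_i|\le\Lambda$, and let $\nu$ be the number of near bits.

The near hyperplanes form at most $\sum_{j\le k}\binom\nu j\le(1+\nu/k)^{2k}$ cells. The last inequality follows from the bound $2^\nu$ when $\nu\le k$, and from $(e\nu/k)^k$ otherwise.

By Lemma 4(ii) and Chebyshev's inequality, any other bit differs from $\operatorname{sgn}(s_i)$ with probability $p\le2/s_i^2$. Its entropy is at most $Cp^{3/4}\le C'|s_i|^{-3/2}$. Subadditivity gives
$$H(z)\le2k\ln(1+\nu/k)+C\sum_i|s_i|^{-3/2}\,\mathbf 1_{\{|s_i|>\Lambda\}}. \tag{5}$$

*Step 2: averaging over the move.* Draw $z$ from Lemma 5. Each $s_i$ has density at most $C\sqrt k/t$, and $r\sqrt k/t=k\kappa$. Thus $\mathbb E\nu\le Ck\kappa\Lambda$, and the sum in (5) has expectation at most $Ck\kappa\Lambda^{-1/2}$. By Jensen's inequality,
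$$\mathbb EH(z)\le2k\ln\big(1+C\kappa(1+\kappa)^2\big)+\frac{Ck\kappa}{1+\kappa}\le C_2S_k(t).$$
Here we used $1+C\kappa\le(1+\kappa)^C$ for $C\ge1$, and $\kappa/(1+\kappa)\le\ln(1+\kappa)$.

Put $H_0=4C_2S_k(t)$. By Markov's inequality, $H(z)>H_0$ has probability at most $1/4$, and $\|z\|_1>t/(2e)$ has probability at most $1/2$. Fix a $z$ for which neither event occurs.

*Step 3: returning to $K$.* Since $\|z\|_1\le\delta k/e$, Lemma 4(i) gives $Fz\in\delta K$. By convexity, $K_z\subseteq K$. Its relative volume is $(1-\delta)^k\ge e^{-t}$.

Let $T$ be the set of codewords to which $h(x_z)$ gives probability at least $e^{-2H_0}$. Then $|T|\le e^{2H_0}$. The negative log-probability of $h(x_z)$ has mean at most $H_0$, so Markov's inequality gives $\mathbb P(h(x_z)\in T)\ge1/2$. Hence $\mathbb P(h(x)\in T)\ge\frac12e^{-t}$, which is the first claim.

It follows that $L_h(1)\ge\frac12e^{-t-CS_k(t)}$. Write $\Psi=\Psi(r,k)\ge1$.

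- If $r\le\sqrt k$, use the trivial bound $L_h(1)\ge2^{-r}$.
- If $\sqrt k\le r\le k^{3/2}$, take $t=\Psi\le k$. Then $S_k(t)\le r\sqrt k/t=\Psi$.
- If $r\ge k^{3/2}$, take $t=k\le\Psi$. Then $S_k(t)=k\ln(1+r/k^{3/2})\le\Psi$.

In each case $L_h(1)\ge e^{-C\Psi}$. ∎

### 4.6 Proof of Corollary 1

The upper bound on $\ln(1/\Pi)$ is Theorem 3.

For the lower bound, apply an affine map so that the uniform law on the body is isotropic. Then $(I_k,0)$ is a $\frac12$-sketch with $\rho_k=k/3$. For $k$ at least a universal $k_0$, Theorem 2 gives $\ln(1/\Pi)\ge c\Psi(r,k)-C$.

Parallel hyperplanes always give $\ln(1/\Pi)\ge\ln(r+1)\ge\ln2$, which lets us absorb the additive constant. This also settles $k<k_0$, since there $\Psi(r,k)\le k_0\ln(er)$. ∎

## 5 Conclusions

We have translated the covariance guarantee of online sketching hashing into sharp bounds on bucket loads. For an accurate sketch, the $r$ bits of FROSH are worth $\Theta(\sqrt r)$ bits against the heaviest bucket in the worst case. Random mixing raises this to $\Theta(r^{3/4})$, and no hyperplane code improves that order without more directions.

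The results assume log-concave data and concern bucket sizes only. They make no claim about the recall of Euclidean neighbors, which whitening can affect. The constants are not optimized, and we report no experiments.
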